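# On Low-Order Approximation of Linear Dynamical Systems: Near-Optimal Reduction and Proper Learning in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear dynamical system with $k$ states describes a long filter by $O(k)$ numbers. Finding the best such description is a nonconvex problem, and the known global methods take time exponential in $k$. We show that, for single-input single-output systems, the global optimum can be approached in quasi-polynomial time for every $k$. First, given a filter of length $n$, we compute a stable real system with at most $k$ states whose $H_2$ error is within a factor $1+\varepsilon$ of the optimum. The running time is $\exp(O(\log^3(n/\varepsilon)))$ times a polynomial in the input length. Next, in comparable time, we minimize the output error on an arbitrary input-output trajectory up to a small additive term, which yields a proper agnostic learner. Neither result assumes that the poles are separated or that the data come from a low-order system.

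## 1 Introduction

Linear dynamical systems are a basic model of sequential data. They are the weighted automata over a one-letter alphabet, the standard hypothesis class of system identification, and the recurrent layers of state-space sequence models. The number of states, called the *order*, determines the memory of the model and the cost of each prediction.

Two tasks ask for the best model of a prescribed order. In *model reduction*, a large system is replaced by a small one with nearly the same response. The least-squares version, known as $H_2$-optimal model reduction, has been studied since the 1960s [21]. It appears in machine learning as approximate minimization of weighted automata [6, 7] and as distillation of long convolutions into recurrences [20]. In *proper learning*, only inputs and outputs are observed, and a system of the prescribed order has to fit them [16].

For both tasks, it has been unclear whether the global optimum can be approached without exponential search. There are two obstacles. First, the poles interact: the best position of each depends on all the others, and the objective has spurious local minima. Second, the natural parameters are badly conditioned. Nearby poles can carry huge residues that almost cancel, and the optimal error can be exponentially smaller than the signal.

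In this paper, we remove both obstacles at quasi-polynomial cost. We first show that a weak feedback loop makes the residues of any bounded system polynomially small, while keeping its order and nearly keeping its response. This turns the search into a selection of modes from a grid. We then solve the selection problem by sweeping over frequencies. The influence of the modes on one side of a frequency cut on the other side has a description of polylogarithmic length, so dynamic programming applies. Finally, a change of variables converts additive accuracy into relative accuracy. The result is a $(1+\varepsilon)$-approximation for $H_2$-optimal reduction with no extra states, and a proper learner for arbitrary trajectories. The running times are not polynomial, and we make no claim of practical speed.

## 2 Preliminaries

### 2.1 Notation

Let $\mathbb D$ be the open unit disc and $\mathbb T$ the unit circle. We write $\|\cdot\|$ for the Euclidean norm of a vector, and for the $L^2$ norm of a function under the uniform probability measure on $\mathbb T$. The projection $\Pi_-$ keeps the negative powers of $z$ in a Fourier series.

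A rational function is *real* if it has real coefficients. Its *degree* is the larger of the degrees of its numerator and denominator in lowest terms. We set $g^*(z)=g(1/z)$, so that $g^*=\bar g$ on $\mathbb T$ for real $g$. We denote by $\nu(g)$ the number of poles of $g$ in $\mathbb D$, counted with multiplicity.

Inputs are rational numbers of total bit length $L$, and time is measured in bit operations.

### 2.2 Linear Dynamical Systems

A system of order $k$ consists of $A\in\mathbb R^{k\times k}$ and $b,c\in\mathbb R^k$. Starting from $x_0=0$, it updates $x_t=Ax_{t-1}+bu_t$ and outputs
$$c^\top x_t=(u*h)_t:=\sum_{s=1}^t h_{t-s+1}u_s,\qquad h_t=c^\top A^{t-1}b .$$
Here $h$ is the *impulse response*, and $r(z)=c^\top(zI-A)^{-1}b=\sum_{t\ge1}h_tz^{-t}$ is the *transfer function*. The transfer functions of order at most $k$ are exactly the real rational functions of degree at most $k$ that vanish at infinity. Let $\mathcal S_k$ be the set of those that are *stable*, meaning that all their poles lie in $\mathbb D$.

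### 2.3 Reduction and Learning Problems

In model reduction, we are given $f(z)=\sum_{t=1}^nf_tz^{-t}$ with real coefficients, and the target value is
$$\mathrm{OPT}_k(f)=\inf_{r\in\mathcal S_k}\|f-r\|. \tag{1}$$
This is the $\ell_2$ distance between impulse responses. We also consider $f$ given by a stable triple $(A,b,c)$.

In learning from a trajectory, we are given $u,y\in\mathbb R^n$ with $|u_t|\le1$. Let $\mathcal H_{k,R}$ be the set of vectors $(h_1,\dots,h_n)$ of norm at most $R$ that come from systems of order at most $k$, stable or not. The target value is
$$\inf_{h\in\mathcal H_{k,R}}\|y-u*h\|. \tag{2}$$
For $u=(1,0,\dots,0)$ and $R\ge2\|y\|$, the norm bound has no effect. Problem (2) is then the least-squares fit of a linear recurrence to $y$, also known as Hankel structured low-rank approximation [19].

We assume $1\le k<n$, since every filter of length $n$ has order at most $n$.

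## 3 Discrete Formulation of Low-Order Approximation

### 3.1 Bounded Residues by Feedback

We would like to write a system as $\sum_a\rho_a/(z-a)$ and put the poles $a$ and residues $\rho_a$ on a grid. Splitting repeated poles slightly does not achieve this, because it creates huge residues. Instead, we close a feedback loop of small gain $1/w$:
$$r_w=\frac{r}{1-r/w}.$$
For example, $z^{-k}$ becomes $1/(z^k-1/w)$, whose poles are spread around a circle.

For a function with simple poles, define its *mass* in a disc $\{|z-z_0|\le s\}$ as the sum of $|\rho_a|$ over the poles in that disc. We call $\{|z|\ge1/s\}$ an *exterior disc* of radius $s$, and define the mass in it as the sum of $|\rho_a|/|a|^2$. The reason is the identity
$$\frac{\rho}{z-a}=-\frac\rho a-\frac{\rho/a^2}{z^{-1}-a^{-1}}. \tag{3}$$

**Theorem 1.** *Let $r$ be a real rational function of degree $d\ge1$, and let $W>0$. Fix $J$ discs or exterior discs, of radii $s_1,\dots,s_J$. There is $w\in[W,2W]$ such that $r_w$ has $d$ simple finite poles, which are the solutions of $r(a)=w$, and has mass at most $32JdWs_j$ in the $j$-th disc for every $j$. Moreover, $|r_w-r|\le2|r|^2/W$ wherever $|r|\le W/2$.*

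The bound does not depend on where the poles of $r$ lie.

### 3.2 Rounding to a Grid

A *mode* is either $\rho/(z-a)$ with $a,\rho$ real, or $\rho/(z-a)+\bar\rho/(z-\bar a)$ with $\operatorname{Im}a>0$. Its *cost* is $1$ in the first case and $2$ in the second, except that the zero mode costs $0$. A *$\zeta$-grid mode* has $\rho\in\zeta(\mathbb Z+i\mathbb Z)$ and $a\in\zeta(\frac12+\mathbb Z+i\mathbb Z)$. In particular, $|a|\ge\zeta/2$.

Suppose that a real function $\sum_a\rho_a/(z-a)$ has $d$ poles, all at distance at least $\eta$ from a set $X$, and that $\sum_a|\rho_a|\le S$. Let $\zeta\le\eta/2$. Move each pole and residue to a nearest grid point, respecting conjugation, and merge equal poles. The result is a sum of grid modes of total cost at most $d$. On $X$, it differs from the original by at most
$$2d\zeta/\eta+2S\zeta/\eta^2. \tag{4}$$

### 3.3 Mode Selection Problem

Both of our tasks reduce to the following problem. An instance of *size* $M\ge2$ consists of:

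- At most $M$ *sample points* $z_j=e^{i\theta_j}$. The angles lie in $[0,\pi]$ and are at least $1/M$ apart.
- For each sample point, a loss $\ell_j:\mathbb C^2\to\mathbb R$ with $|\ell_j(v)-\ell_j(v')|\le M(1+\|v\|+\|v'\|)\|v-v'\|$.
- At most $M$ *sites* $a_s\ne0$, such that $a_s$ and $\bar a_s$ are at distance at least $1/M$ from every sample point.
- For each site, at most $M$ *options*. An option has a cost in $\{0,1,2\}$ and is a function
$$\varphi(z)=\alpha+\frac{\beta}{z-a_s}+\frac{\beta'}{z-\bar a_s},$$
where $\alpha,\beta,\beta'\in\mathbb C^2$ have norm at most $M$.
- A budget of at most $M$.

The goal is to choose one option $\varphi_s$ per site, with total cost within the budget, so as to minimize
$$\sum_j\ell_j\Big(\sum_s\varphi_s(z_j)\Big). \tag{5}$$
The losses need not be convex. We assume that angles can be compared, and that options and losses can be evaluated to precision $M^{-O(1)}$, in time $M^{O(1)}$.

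## 4 Dynamic Programming over Frequency Cuts

### 4.1 Sketches of the Cuts

Give the site $a_s$ the angle $|\arg a_s|\in[0,\pi]$. Sort the sites and sample points together by angle, and call them items $1,\dots,I$, where $I\le2M$. A sample point has a single option, the zero function at cost zero. Let $\|\Phi\|_{>i}$ be the maximum of $\|\Phi(z_j)\|$ over the sample points after item $i$. Define $\|\Phi\|_{<i}$ likewise, with an empty maximum equal to zero. Put $\tau=1/(200M^7)$.

We build *forward dictionaries*, starting from $\mathcal F_0=\{0\}$. Form all sums $\Phi+\varphi$, where $\Phi\in\mathcal F_{i-1}$ and $\varphi$ is an option of item $i$. Greedily keep a maximal subset $\mathcal F_i$ whose elements are more than $\tau$ apart in $\|\cdot\|_{>i}$. Let $\mathrm{next}_i(\Phi,\varphi)$ be a fixed element of $\mathcal F_i$ within $\tau$ of $\Phi+\varphi$.

The *backward dictionaries* are built in the opposite direction. Starting from $\mathcal G_{I+1}=\{0\}$ and using $\|\cdot\|_{<i}$, we obtain $\mathcal G_i$ and $\mathrm{prev}_i(\Psi,\varphi)\in\mathcal G_i$ for $\Psi\in\mathcal G_{i+1}$.

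### 4.2 Shortest Path

Form a layered graph. A node in layer $i$ is a triple $(\Phi,\Psi,t)$, where $\Phi\in\mathcal F_i$, $\Psi\in\mathcal G_{i+1}$, and $t$ is an integer between zero and the budget. An option $\varphi$ of item $i$ joins $(\Phi,\Psi,t)$ in layer $i-1$ to $(\Phi',\Psi',t')$ in layer $i$ if
$$\Phi'=\mathrm{next}_i(\Phi,\varphi),\qquad \Psi=\mathrm{prev}_i(\Psi',\varphi),\qquad t'=t+\mathrm{cost}(\varphi).$$
The edge has weight $\ell_j(\Phi(z_j)+\Psi'(z_j))$ if item $i$ is the sample point $z_j$, and weight zero otherwise. We return the options on a shortest path from a node of layer $0$ with $t=0$ to layer $I$. We call this algorithm the *frequency sweep*.

**Theorem 2.** *On a feasible instance of size $M$, the frequency sweep returns a feasible selection whose objective (5) is within $1/M$ of the minimum. It runs in time $\exp(O(\log^3M))$.*

The three logarithms count the distance scales from a cut, the Taylor coefficients needed at each scale, and the bits of each coefficient.

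## 5 Theoretical Analysis

We now apply the frequency sweep to problems (1) and (2). All proofs are in the appendices.

### 5.1 Model Reduction

A direct application would give an additive error proportional to $\|f\|$, which may be far larger than $\mathrm{OPT}_k(f)$. We therefore search over error functions, after a change of variables that accounts for the large part of $f$ exactly. Let $\mathcal B$ be the set of real rational functions with modulus less than one on $\mathbb T$.

**Theorem 3.** *Given $f$ of length $n$ and a rational $\gamma_0>0$, one can find in polynomial time a rational $\gamma\in[\gamma_0,2\gamma_0]$, a number $D>0$, and polynomials $p,q$ of degree at most $n$ with rational coefficients, such that:*

1. *On $\mathbb T$, we have $|p|^2-|q|^2=D$ and $|p|^2\le17n^3D$.*
2. *The map $T(E)=(p^*E+q^*)/(qE+p)$ is a bijection of $\mathcal B$.*
3. *If $m$ is the number of zeros of $p$ in $\mathbb D$, then $\nu(f/\gamma-T(E))=m+\nu(E)$ for all $E\in\mathcal B$.*

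Property 3 transfers the order constraint to $E$. Property 1 makes $T$ polynomially well conditioned, however large $f/\gamma$ is. Our main result follows.

**Theorem 4.** *Given $f$ of length $n$, an order $k$, and $\varepsilon\in(0,1]$, a deterministic algorithm returns $\hat r\in\mathcal S_k$ with rational coefficients such that*
$$\|f-\hat r\|\le(1+\varepsilon)\,\mathrm{OPT}_k(f).$$
*It runs in time $\mathrm{poly}(L)\exp(O(\log^3(n/\varepsilon)))$.*

The time is quasi-polynomial even for $\varepsilon=n^{-C}$ with $C$ constant. Hence approximation within $1+n^{-C}$ is not NP-hard, unless all of NP can be solved in quasi-polynomial time. The result also covers infinite impulse responses.

**Corollary 5.** *Let $f$ be given by a rational triple $(A,b,c)$, together with $\Lambda\ge2$ such that the spectral radius of $A$ is at most $1-1/\Lambda$. Then the guarantee of Theorem 4 can be achieved in time $\exp(O(\log^3(L\Lambda/\varepsilon)))$.*

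### 5.2 Learning from a Trajectory

**Theorem 6.** *Given $u,y\in\mathbb R^n$ with $|u_t|\le1$, an order $k$, a bound $R\ge1$, and $\delta\in(0,1]$, a deterministic algorithm returns a real system of order at most $k$ whose impulse response $\hat h$ satisfies*
$$\|y-u*\hat h\|\le\inf_{h\in\mathcal H_{k,R}}\|y-u*h\|+\delta .$$
*It runs in time $\mathrm{poly}(L)\exp\big(O(\log^3(n(R+\|y\|)/\delta))\big)$.*

The input need not be random or persistently exciting. The competing systems may have Jordan blocks and eigenvalues of any modulus. The bound $R$ restricts only the competitors, and the output is not required to be stable.

**Corollary 7.** *Let $y=y^\circ+\xi$, where $u$ and $y^\circ\in\mathbb R^n$ are fixed and $\xi$ has independent, centered, $\sigma$-sub-Gaussian entries. With probability at least $1-\beta$, the output of Theorem 6 satisfies*
$$\|u*\hat h-y^\circ\|\le\inf_{h\in\mathcal H_{k,R}}\|u*h-y^\circ\|+C\sigma\sqrt{k\log(nR/\delta)+\log(1/\beta)}+\delta,$$
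*where $C$ is an absolute constant.*

After division by $\sqrt n$, this is the parametric rate $\sigma\sqrt{k/n}$ up to a logarithm. It holds whether or not $y^\circ$ comes from a linear system.

## 6 Related Work

Meier and Luenberger [21] derived first-order conditions for $H_2$-optimal reduction. The iterative rational Krylov algorithm [15] seeks a point satisfying them and has no global guarantee. Algebraic methods find the global optimum of (1), or of (2) with an impulse input, by computing all stationary points [2, 10]. Their worst-case cost is exponential.

The theory of Adamyan, Arov and Krein [1, 13] solves the reduction problem in the Hankel operator norm, and Balle et al. [6] brought it to one-letter weighted automata. By inequality (8) below, it gives a factor $\sqrt n$ for problem (1). Singular value truncation [7] likewise has error bounds in terms of Hankel singular values. To our knowledge, no earlier algorithm achieves a factor $1+\varepsilon$ at the prescribed order in subexponential time for all $k$. Table 1 summarizes the comparison.

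| Method | Order | Guarantee for (1) | Time |
|---|---|---|---|
| Rational Krylov iteration [15] | $k$ | stationary point, if it converges | no general bound |
| Hankel-norm approximation [1, 6, 13] | $k$ | $\sqrt n\cdot\mathrm{OPT}_k$ | polynomial |
| Algebraic elimination [2] | $k$ | $\mathrm{OPT}_k$ | exponential |
| **Theorem 4** | $k$ | $(1+\varepsilon)\,\mathrm{OPT}_k$ | quasi-polynomial |

*Table 1: Methods for reducing a filter of length $n$ to order $k$.*

In learning theory, the guarantees for gradient descent [16] and for moment methods [4, 22] assume that a linear system generates the data, together with conditions on that system and its inputs. Spectral filtering [17] allows arbitrary inputs but is improper. Atomic norm regularization [25] also uses a grid of poles, but does not enforce the order.

Several of our tools have classical sources. The map $r\mapsto r_w$ is a form of Frostman's shift [12], and its effect resembles approximate diagonalization by a random perturbation [8]. The proof of Theorem 1 uses the line-crossing bound on length, as in the study of lemniscates [11]. The compressibility of far fields underlies the fast multipole method [14]. Trimming the states of a dynamic program goes back to [18], and dynamic programming over nets of interface states was used for matrix product states in [3, 24]. The map $T$ is the linear fractional parametrization of the Nehari–Takagi problem [1, 5, 13]. We derive it from scratch because we need a bound on its conditioning.

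## 7 Conclusion

We showed that the best linear dynamical system of a prescribed order can be approximated in quasi-polynomial time, with relative error for model reduction and additive error for learning from a trajectory. Polynomial running time remains open. We also leave open the treatment of multiple inputs and outputs, and the removal of $\Lambda$ from Corollary 5.

## A Proof of Theorem 1

We have
$$r_w=-w+\frac{w^2}{w-r},\qquad r_w-r=\frac{r^2}{w-r}.$$
The second identity gives the last claim of the theorem.

Exclude the finitely many real $w$ that are critical values of $r$ or equal $r(0)$ or $r(\infty)$. For every other $w$, the equation $r(a)=w$ has $d$ simple, finite, nonzero solutions. For $w>0$ these are the poles of $r_w$, with residues $\rho_a=-w^2/r'(a)$.

As $w$ ranges over the remaining intervals, the solutions trace disjoint injective arcs $a(w)$ with $a'(w)=1/r'(a)$. Write $r=\alpha/\beta$ in lowest terms. The arcs lie in the zero set of $\operatorname{Im}(\alpha(z)\overline{\beta(z)})$. This is a polynomial of degree at most $2d$ in $(\operatorname{Re}z,\operatorname{Im}z)$, and it is nonzero because $r$ is nonconstant. Thus all but finitely many horizontal and vertical lines meet the arcs in at most $2d$ points.

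Let $U$ be a disc of radius $s$. Using $|a'|\le|\operatorname{Re}a'|+|\operatorname{Im}a'|$ and changing variables to each coordinate, we get
$$\int_{\mathbb R}\ \sum_{a\in U,\ r(a)=w}\frac{dw}{|r'(a)|}\le2\cdot2d\cdot2s=8ds .$$
So the mass of $r_w$ in $U$, averaged over $w\in[W,2W]$, is at most $4W^2\cdot8ds/W=32dWs$.

For an exterior disc, apply the same argument to $r(1/z)$, whose derivative at $1/a$ is $-a^2r'(a)$.

Finally, divide the mass in the $j$-th disc by $32dWs_j$ and sum over $j$. The average of this sum is at most $J$, so the sum is at most $J$ for some admissible $w$. ∎

## B Proof of Theorem 2

**Step 1. Bound the dictionary sizes.** An option has norm at most $3M^2$ at each sample point. Every $\Phi\in\mathcal F_i$ is a sum of options of the first $i$ items, so its norm there is at most $3M^3$.

Let $\theta$ be the angle of item $i$. All poles of $\Phi$ lie in the sector $\{|\arg z|\le\theta\}$. For $0<x\le\pi-\theta$, the point $e^{i(\theta+x)}$ is at distance at least $\sin\min(x,\pi/2)\ge x/\pi$ from this sector.

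Every sample point after item $i$, except possibly the first, has $x\ge1/M$. Put $x_l=(1+\frac1{4\pi})^l/M$ for those $l\ge0$ with $x_l\le\pi-\theta$. These sample points are covered by the $O(\log M)$ discs with center $e^{i(\theta+x_l)}$ and radius $x_l/(4\pi)$.

The concentric disc of twice the radius is at distance at least $1/(2\pi M)$ from the sector. On it, $\Phi$ is analytic and
$$\|\Phi\|\le M(M+4\pi M^2)\le14M^3.$$
Rescale the smaller disc to radius one. By Cauchy's estimate, the $t$-th Taylor coefficient of $\Phi$ then has norm at most $14M^32^{-t}$. Hence $O(\log M)$ coefficients, each with $O(\log M)$ bits, determine $\Phi$ on that disc within $\tau/4$. The value at the first sample point takes another $O(\log M)$ bits.

Altogether, $O(\log^3M)$ bits determine $\Phi$ within $\tau/4$ in $\|\cdot\|_{>i}$. Functions that are more than $\tau/2$ apart have different descriptions, so $|\mathcal F_i|\le\exp(O(\log^3M))$. Reflection in the imaginary axis gives the same bound for $\mathcal G_i$. The dictionaries, the graph and the shortest path can therefore be computed in the stated time.

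**Step 2. Compare paths with selections.** A selection $\varphi_1,\dots,\varphi_I$ determines $\Phi_i=\mathrm{next}_i(\Phi_{i-1},\varphi_i)$ from $\Phi_0=0$, and $\Psi_i=\mathrm{prev}_i(\Psi_{i+1},\varphi_i)$ from $\Psi_{I+1}=0$. Thus feasible selections correspond bijectively to the paths under consideration.

The seminorms $\|\cdot\|_{>i}$ decrease with $i$, and the seminorms $\|\cdot\|_{<i}$ increase with $i$. Induction gives
$$\Big\|\Phi_i-\sum_{s\le i}\varphi_s\Big\|_{>i}\le i\tau,\qquad \Big\|\Psi_i-\sum_{s\ge i}\varphi_s\Big\|_{<i}\le(I-i+1)\tau .$$
If item $i$ is the sample point $z_j$, then $\Phi_{i-1}(z_j)+\Psi_{i+1}(z_j)$ is within $2M\tau$ of $\sum_s\varphi_s(z_j)$.

**Step 3. Account for finite precision.** Store the values of the options at the sample points to precision $\tau/(8M)$, and run the algorithm exactly on the stored values. Each sum changes by at most $\tau/8$. Dictionary elements are then still more than $\tau/2$ apart, so Step 1 applies.

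The argument of each loss is wrong by at most $3M\tau$ and has norm at most $4M^3$. Evaluate the losses to precision $1/(10M^2)$. The weight of every path then differs from its objective (5) by at most
$$M\cdot M(1+8M^3)\cdot3M\tau+\frac1{10M}<\frac1{4M}.$$
A shortest path is therefore within $1/M$ of optimal. ∎

## C Proof of Theorem 3

Let $H_f=(f_{i+j-1})_{i,j=1}^n$, with $f_t=0$ for $t>n$. This is a real symmetric matrix. Let $e_1$ be the first basis vector.

**Step 1. Choose the level.** The function $\mu(s)=e_1^\top(sI-H_f^2)^{-1}e_1$ is rational and nonzero, with at most $n$ poles and $n-1$ finite zeros. Its zeros and the eigenvalues of $H_f^2$ form a set of at most $2n-1$ points.

Consider the $2n$ candidates $\gamma=\gamma_0(1+\frac{j}{2n})$ for $0\le j<2n$. Their squares are at least $\gamma_0^2/n$ apart. For one of them, $s=\gamma^2$ is therefore at distance at least $\gamma_0^2/(2n)$ from that set. Expanding the logarithmic derivative over the zeros and poles gives
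$$s\,\frac{|\mu'(s)|}{|\mu(s)|}\le4\gamma_0^2\cdot2n\cdot\frac{2n}{\gamma_0^2}=16n^2 .$$

Put $g=f/\gamma$, $H=H_f/\gamma$, $\xi=(I-H^2)^{-1}e_1$ and $D=e_1^\top\xi$. Then $D=s\mu(s)$ and $\|\xi\|^2=-s^2\mu'(s)$, so
$$0<\|\xi\|^2\le16n^2|D|. \tag{6}$$
The algorithm tests the candidates in exact arithmetic and takes any one for which $\xi$ exists and (6) holds.

**Step 2. Construct the polynomials.** Identify vectors with polynomials of degree less than $n$. For any such polynomial $\phi$, we have $\Pi_-(g\phi)=z^{-1}(H\phi)^*$.

Let $\chi=H\xi$, so that $H\chi=\xi-e_1$. Set $p=\xi(z)$ and $q=z\chi(z)$. Then $\Pi_-(gp)=q^*$ and $\Pi_-(g\chi)=z^{-1}(p^*-1)$. Consequently,
$$U=gq-p^*\qquad\text{and}\qquad V=gp-q^*$$
are polynomials.

It follows that $pp^*-qq^*=qV-pU$ is a polynomial. It is invariant under $z\mapsto1/z$, so it is constant. Its mean on $\mathbb T$ is $\|\xi\|^2-\|\chi\|^2=\xi^\top(I-H^2)\xi=D$.

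On $\mathbb T$, inequality (6) gives $|p|^2\le n\|\xi\|^2\le16n^3|D|$, and hence $|q|^2\le17n^3|D|$. If $D<0$, exchange $p$ and $q$. This exchanges $U$ and $V$ and reverses the sign of $D$. Property 1 follows.

**Step 3. Count the poles.** For $z\in\mathbb T$ and $v\in\mathbb C$,
$$|qv+p|^2-|\bar pv+\bar q|^2=D(1-|v|^2).$$
So $T_z(v)=(\bar pv+\bar q)/(qv+p)$ is an automorphism of the disc. The inverse of $T$ is
$$T^{-1}(\Delta)=\frac{p\Delta-q^*}{p^*-q\Delta}, \tag{7}$$
which proves property 2.

Write $E\in\mathcal B$ as $\alpha/\beta$ in lowest terms. Then
$$g-T(E)=\frac{U\alpha+V\beta}{q\alpha+p\beta}.$$
Since $Up-Vq=-D$ is a nonzero constant, this numerator and denominator have no common zero. On $\mathbb T$ we have $|q\alpha|<|p\beta|$. By Rouché's theorem, the denominator has as many zeros in $\mathbb D$ as $p\beta$, namely $m+\nu(E)$. ∎

## D Proof of Theorem 4

Delete trailing zeros of $f$, and return $f$ if its length is then at most $k$. So we may assume $f_n\ne0$ and $k<n$.

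In this proof, *polynomially bounded* means at most $(n/\varepsilon)^{O(1)}$. Parameters are fixed in the order in which they appear. Those called large or small are rational numbers depending only on $n$ and $\varepsilon$, and both they and their reciprocals are polynomially bounded.

We first recall the classical description of (1) by Blaschke products. For $a\in\mathbb D$, let $b_a=(z-a)/(1-\bar az)$, which has modulus one on $\mathbb T$. For a product $B$ of such factors, put $\mathrm{err}_f(B)=\|\Pi_-(fB)\|$. Note that $\Pi_-(fB)$ is a combination of $z^{-1},\dots,z^{-n}$.

**Lemma 8.**

*(a) Let $v$ be a real rational function with no pole on $\mathbb T$, and let the zeros of $B$ be the poles of $v$ in $\mathbb D$. Then $\mathrm{err}_f(B)\le\|f-v\|$.*

*(b) If $B$ is real and has at most $k$ factors, then $r_B=f-\Pi_-(fB)/B$ belongs to $\mathcal S_k$, and $\|f-r_B\|=\mathrm{err}_f(B)$.*

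*Proof.* In (a), $vB$ is analytic on the closed disc, so $\Pi_-(fB)=\Pi_-((f-v)B)$.

In (b), the defining formula shows that $r_B$ vanishes at infinity and has no pole outside $\mathbb D$. Also $r_BB=fB-\Pi_-(fB)$ is analytic in $\mathbb D$, so $\nu(r_B)\le k$. The norm identity follows from $|B|=1$ on $\mathbb T$. ∎

**Step 1. Fix the scale.** For $r\in\mathcal S_k$, the $n\times n$ Hankel matrix $H_r$ has rank at most $k$. Each coefficient occurs in it at most $n$ times, so $\|H_f-H_r\|_F\le\sqrt n\,\|f-r\|$. The $(k+1)$-th singular value of $H_f$ therefore satisfies
$$\sigma_{k+1}(H_f)\le\sqrt n\,\mathrm{OPT}_k(f). \tag{8}$$
Since $|\det H_f|=|f_n|^n\ne0$, we get $2^{-\mathrm{poly}(L)}\le\mathrm{OPT}_k(f)\le\|f\|$.

Hence a list of $\mathrm{poly}(L)$ powers of two contains a value $\gamma_0$ between $8\sqrt n\,\mathrm{OPT}_k(f)$ and $16\sqrt n\,\mathrm{OPT}_k(f)$. We run the algorithm for every value in the list, discard runs that do not produce an element of $\mathcal S_k$, and return the best result. It suffices to analyze the correct value.

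Apply Theorem 3. Put $g=f/\gamma$, $\omega=\mathrm{OPT}_k(g)$ and $\delta=\varepsilon/(320n)$. Then
$$\frac1{32\sqrt n}\le\omega\le\frac1{8\sqrt n},\qquad \delta\le\frac{\varepsilon\omega}{10}.$$
For the analysis, divide $p$ and $q$ by $\sqrt D$, which leaves $T$ unchanged. For $z\in\mathbb T$ and $|v|\le1$,
$$|T_z'(v)|\le(|p|-|q|)^{-2}=(|p|+|q|)^2\le\kappa:=68n^3. \tag{9}$$

**Step 2. Find a near-optimal error with no pole close to the circle.** By Lemma 8(a), there is a real $B$ with at most $k$ factors and $\mathrm{err}_g(B)\le\omega+\delta$.

Suppose that $B=b_aB'$, and let $\psi=\Pi_-(gB')$. Then $\Pi_-(gB)=\Pi_-(\psi b_a)$. Using $\|b_a+a\|^2=1-|a|^2$ and $|\psi|^2\le n\|\psi\|^2$ on $\mathbb T$, we get
$$\mathrm{err}_g(B)^2=\|\psi\|^2-\|(I-\Pi_-)(\psi(b_a+a))\|^2\ge\big(1-n(1-|a|^2)\big)\,\mathrm{err}_g(B')^2 .$$

Let $\eta=\delta/(4n^2)$, and delete all factors with $|a|>1-\eta$. The product stays real, and its error grows by a factor of at most $(1-2n^2\eta)^{-1/2}\le1+\delta$. Calling the new product $B$, we have $\mathrm{err}_g(B)\le\omega+2\delta$.

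Put $\Delta_0=\Pi_-(gB)/B$. Then
$$\|\Delta_0\|\le\omega+2\delta,\qquad \nu(g-\Delta_0)\le k,\qquad |\Delta_0|\le\sqrt n(\omega+2\delta)\le\tfrac14\ \text{ on }\mathbb T .$$

**Step 3. Change variables.** Let $E_0=T^{-1}(\Delta_0)$. By (7) it has degree at most $4n$, and by Theorem 3 it satisfies $\nu(E_0)\le k-m$. Each $T_z$ preserves the unit circle and is $\kappa$-Lipschitz on the closed disc. Therefore $|E_0|\le1-1/(2\kappa)$ on $\mathbb T$.

Consider the annulus $\big||z|-1\big|\le\eta^2/(8n)$. There, each factor of $B$ satisfies
$$|b_a(z)|^{-2}=1+\frac{(1-|a|^2)(1-|z|^2)}{|z-a|^2}\le1+\frac1n ,$$
so $|1/B|\le2$. The functions $p,q,p^*,q^*$ and $\Pi_-(gB)$ are Laurent polynomials with exponents in $[-n,n]$ and polynomially bounded coefficients. Thus the numerator and denominator of (7), at $\Delta=\Delta_0$, are analytic and polynomially bounded on the annulus.

On $\mathbb T$, the denominator has modulus at least $\frac34|p|\ge\frac34$. By Cauchy's estimate for its derivative, it has modulus at least $\frac12$ on an annulus $\big||z|-1\big|\le\eta_1$ with $1/\eta_1$ polynomially bounded. So $E_0$ is analytic and polynomially bounded on this smaller annulus.

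**Step 4. Pass to a finite class.** Suppose that $E_0$ is nonconstant; a constant only needs the rounding below. Apply Theorem 1 to $E_0$, with the unit disc and its exterior. Take $W$ larger than $4\kappa/\delta$ and larger than twice the bound from Step 3.

The resulting function $(E_0)_w$ is within $\delta/(2\kappa)$ of $E_0$ on $\mathbb T$, and it has no pole in the smaller annulus. Since $|E_0|<w$ on $\mathbb T$, the argument principle shows that $w-E_0$ has exactly $\nu(E_0)$ zeros in $\mathbb D$. Applying (3) to the poles outside the disc, we obtain
$$(E_0)_w(z)=c_0+r_1(z)+r_2(1/z). \tag{10}$$
Here $r_1$ and $r_2$ are sums of modes with poles of modulus at most $1-\eta_1/2$ and with polynomially bounded total residue. The cost of $r_1$ is at most $k-m$. The real constant $c_0$ is polynomially bounded because the other terms in (10) are so on $\mathbb T$.

Round $c_0$, $r_1$ and $r_2$ to a grid of small spacing $\zeta$. By (4), we obtain $E_1$ with $|E_1-E_0|\le\delta/\kappa$ on $\mathbb T$. By (9),
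$$|E_1|\le1-\frac1{4\kappa}\ \text{ on }\mathbb T,\qquad \|T(E_1)\|\le\omega+3\delta. \tag{11}$$

We define sites and options so that $E_1$ is a feasible selection. For each grid pole $a$ with $\operatorname{Im}a\ge0$ and $|a|\le1-\eta_1/4$, create two sites.

- The site $a$ offers the grid modes $\varphi(z)$ at $a$, up to the residue bound of $E_1$, at their usual cost.
- The site $1/a$ offers the corresponding functions $\varphi(1/z)$ at cost zero. By (3) and $|a|\ge\zeta/2$, they have the form required in Section 3.3, with polynomially bounded coefficients.

One more site, placed at $2$, offers the possible rounded constants at cost zero. The second coordinate of every option is zero, and the budget is $k-m$.

Every feasible selection sums to a real function $E$ with $\nu(E)\le k-m$. All such functions have a common polynomially bounded Lipschitz constant on $\mathbb T$.

**Step 5. Run the frequency sweep.** Let $[v]$ be the point of the closed unit disc nearest to $v$. Use the sample points $z_j=e^{i\pi(j-1/2)/K}$ for $j=1,\dots,K$, with losses on the first coordinate given by
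$$\ell_j(v)=\frac1K\,\big|T_{z_j}([v])\big|^2+16\kappa\max\Big\{0,\ |v|-1+\frac1{4\kappa}\Big\}.$$

For every feasible $E$, the function $z\mapsto|T_z([E(z)])|^2$ is invariant under conjugation. It has a polynomially bounded Lipschitz constant on $\mathbb T$, because $p$, $q$ and $E$ do and the denominator of $T_z$ is at least $\kappa^{-1/2}$. Choose $K$ large enough that, for all feasible $E$:

- the average of this function over the sample points is within $\delta^2$ of its mean on $\mathbb T$;
- $E$ varies by at most $1/(8\kappa)$ on any arc of length $\pi/K$.

This is a mode selection instance of polynomially bounded size $M$, which we take to be at least $\delta^{-2}$. By (11) and Theorem 2, the sweep returns $\hat E$ with objective at most $(\omega+3\delta)^2+2\delta^2\le1$.

The penalty term forces $|\hat E(z_j)|\le1-3/(16\kappa)$ for all $j$. Hence $|\hat E|<1$ on all of $\mathbb T$. For $\hat\Delta=T(\hat E)$, we conclude that
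$$\nu(g-\hat\Delta)\le k,\qquad \|\hat\Delta\|^2\le(\omega+3\delta)^2+3\delta^2\le(\omega+5\delta)^2 .$$

**Step 6. Recover the system.** Let the zeros of $\hat B$ be the poles of $g-\hat\Delta$ in $\mathbb D$. Lemma 8(a) gives $\mathrm{err}_g(\hat B)\le\omega+5\delta$. It remains to make the coefficients rational.

The value $\mathrm{err}_g(B)$ is the norm of $H_g$ applied to the first $n$ Taylor coefficients of $B$. The coefficients of $b_a$ are $-a$ and $(1-|a|^2)\bar a^{t-1}$ for $t\ge1$. Each of the first $n$ is $(n+2)$-Lipschitz in $a\in\mathbb D$. Multiplication by the other factors is a contraction on truncated coefficient vectors. Therefore, moving every zero by at most $s$ within $\mathbb D$ changes the error by at most $\|H_g\|_F\,k\sqrt n(n+2)s$.

So we can round the zeros to points of $\mathbb D$ with $\mathrm{poly}(L)$ bits, respecting conjugation, and lose at most $\delta$. For the rounded product $B$, Lemma 8(b) gives $\hat r=r_B\in\mathcal S_k$ with rational coefficients and
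$$\|f-\hat r\|\le\gamma(\omega+6\delta)\le(1+\varepsilon)\,\mathrm{OPT}_k(f).$$

**Time complexity.** There are $\mathrm{poly}(L)$ sweeps, each of size $(n/\varepsilon)^{O(1)}$. The other work consists of rational linear algebra, comparing angles of roots of unity and rational points, and locating and approximating roots of rational polynomials. All degrees and bit lengths are polynomial in $L$ and $n/\varepsilon$, so this work takes polynomial time by standard methods [9, 23]. ∎

**Proof of Corollary 5.** Let $A$ have size $n_0$. If the minimal order of $f$ is at most $k$, return $f$ in lowest terms. Otherwise its $n_0\times n_0$ Hankel matrix has rank greater than $k$ and rational entries of polynomial length. The argument for (8) then gives $\mathrm{OPT}_k(f)\ge2^{-\mathrm{poly}(L)}$.

Cramer's rule and Cauchy's formula on the circle $|z|=1-1/(2\Lambda)$ give
$$|f_t|\le2^{\mathrm{poly}(L)}(2\Lambda)^{n_0}\Big(1-\frac1{2\Lambda}\Big)^t.$$
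Truncation at length $n=\mathrm{poly}(L\Lambda/\varepsilon)$ thus changes $f$ by at most $\frac\varepsilon4\mathrm{OPT}_k(f)$. Apply Theorem 4 to the truncation with accuracy $\varepsilon/4$. The resulting ratio is at most $(1+\varepsilon/4)^2+\varepsilon/4\le1+\varepsilon$. ∎

## E Proof of Theorem 6

Until the last step, *polynomially bounded* means at most $(nR/\delta)^{O(1)}$, with the same convention on parameters as before. Let $Z$ be the set of $n$-th roots of unity, which are at least $4/n$ apart. For $h\in\mathbb R^n$, write $\tilde h(z)=\sum_{t=1}^nh_tz^{-t}$. Then $\|h\|^2=\frac1n\sum_{z\in Z}|\tilde h(z)|^2$. Put $\delta_0=\delta/(10n)$.

**Step 1. Pass to rational functions.** Let $h\in\mathcal H_{k,R}$ come from $(A,b,c)$. Scale $A$ slightly so that no eigenvalue lies in $Z$, changing $\tilde h$ by at most $\delta_0$ on $Z$. By the geometric series, the new $\tilde h$ agrees on $Z$ with
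$$r(z)=c^\top(I-A^n)(zI-A)^{-1}b.$$
This function is real, has degree at most $k$, vanishes at infinity, and is bounded by $\sqrt nR+1$ on $Z$.

Conversely, suppose that $\sum_a\rho_a/(z-a)$ is real and has at most $k$ poles, none in $Z$. On $Z$, it agrees with the transform of
$$h_t=\sum_a\frac{\rho_a}{1-a^n}\,a^{t-1}, \tag{12}$$
which is the impulse response of a real system of order at most $k$.

**Step 2. Move the poles away from $Z$ and from infinity.** If $r=0$, there is nothing to do. Otherwise, take $W$ large enough that $|r_w-r|\le\delta_0$ on $Z$ for all $w\ge W$. Put $S=32(n+3)kW$, and choose a small $\eta\le1/(4n)$ with $(n^2+2)S\eta\le\delta_0$.

Apply Theorem 1 with the following $n+3$ regions: the unit disc, its exterior, the discs of radius $\eta$ around the points of $Z$, and $\{|z|\ge1/\eta\}$. Since $r_w(\infty)=0$, grouping partial fractions gives
$$r_w=r_0+\sum_{x\in Z}r_x+r_\infty .$$
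Here $r_x$ collects the poles within $\eta$ of $x$, and $r_\infty$ collects those of modulus at least $1/\eta$. The rest form $r_0$, which has total residue at most $2S/\eta^2$ and is bounded by $2S/\eta^3$ on $Z$.

Let $v_x=r_x(x)$ and $v_\infty=r_\infty(0)$. Each $r_x$ has mass at most $S\eta$, so $|r_x|\le nS\eta$ on $Z\setminus\{x\}$. By (3), $|r_\infty-v_\infty|\le2S\eta$ on $Z$. Hence
$$|r_w(x)-r_0(x)-v_x-v_\infty|\le\delta_0\qquad\text{for all }x\in Z. \tag{13}$$
Because $k<n$, some $r_x$ has no poles and is zero. Inequality (13) at that point shows that $v_\infty$ is polynomially bounded. It then shows the same for every $v_x$.

Now choose a small $\eta'\le\eta$, and replace each nonzero $r_x$, and $r_\infty$ if it is nonzero, by
$$\frac{\eta'xv_x}{z-(1-\eta')x}\qquad\text{and}\qquad\frac{v_\infty}{1-\eta'z},$$
respectively. The first function equals $v_x$ at $x$ and has modulus at most $n\eta'|v_x|$ elsewhere on $Z$. The second is within $2\eta'|v_\infty|$ of $v_\infty$ on $Z$. For small enough $\eta'$, inequality (13) shows that the new sum is within $2\delta_0$ of $r_w$ on $Z$.

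The new sum is real, vanishes at infinity, and has at most $k$ poles. They are simple, have modulus at most $1/\eta'$, and are at distance at least $\eta'$ from $Z$. The residues are polynomially bounded.

**Step 3. Define a finite class.** By (4), rounding to a fine grid costs another $\delta_0$ on $Z$. Let $\mathcal C$ be the set of responses (12) given by sums of grid modes, at distinct poles, such that:

- the total cost is at most $k$;
- each pole has modulus at most $2/\eta'$ and distance at least $\eta'/2$ from $Z$;
- each residue obeys the polynomial bound obtained above.

The class $\mathcal C$ does not depend on $y$, and $\log|\mathcal C|=O(k\log(nR/\delta))$. The errors on $Z$ add up to at most $5\delta_0$. By Parseval's identity and $\sum_t|u_t|\le n$, for every $h\in\mathcal H_{k,R}$ there is $h'\in\mathcal C$ with
$$\|u*h-u*h'\|\le5n\delta_0=\delta/2. \tag{14}$$

**Step 4. Minimize over the class.** For a pole $a$, let $x_t=ax_{t-1}+u_t$ with $x_0=0$. Summing this recurrence against $z^{-t}$ gives, for $z\in Z$,
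$$(z-a)\tilde x(z)=z\tilde u(z)-a\,x_n(a),\qquad x_n(a)=\sum_{s=1}^na^{n-s}u_s .$$
For $h$ as in (12), the transform of $u*h$ on $Z$ is therefore $z\tilde u(z)\Phi_1(z)-\Phi_2(z)$, where
$$(\Phi_1,\Phi_2)(z)=\sum_a\frac{\rho_a}{1-a^n}\cdot\frac{\big(1,\ a\,x_n(a)\big)}{z-a}.$$
These vector residues are polynomially bounded. Indeed, for $0\le t<n$,
$$\left|\frac{a^t}{a^n-1}\right|=\left|\frac1n\sum_{z\in Z}\frac{z^{t+1}}{a-z}\right|\le\frac2{\eta'} .$$

Take the allowed grid poles as sites. Each mode gives an option, namely its contribution to $(\Phi_1,\Phi_2)$, with the cost of that mode. The budget is $k$. The sample points are the $z\in Z$ with $\operatorname{Im}z\ge0$, and the losses are
$$\ell_z(v)=\frac{m_z}n\,\big|\tilde y(z)-z\tilde u(z)v_1+v_2\big|^2,$$
where $m_z=1$ for real $z$ and $m_z=2$ otherwise.

By conjugate symmetry and Parseval's identity, objective (5) equals $\|y-u*h\|^2$. The instance has size $M=(n(R+\|y\|)/\delta)^{O(1)}$, which we take to be at least $4/\delta^2$. Theorem 2 returns $\hat h\in\mathcal C$ with
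$$\|y-u*\hat h\|^2\le\min_{h\in\mathcal C}\|y-u*h\|^2+\delta^2/4. \tag{15}$$
Together with (14), this proves the theorem. ∎

**Proof of Corollary 7.** Let $h^\circ$ minimize $\|u*h-y^\circ\|$ over $\mathcal C$, and let $s=\sigma\sqrt{2\log(|\mathcal C|/\beta)}$. By a union bound, with probability at least $1-\beta$,
$$\langle\xi,\,u*(h-h^\circ)\rangle\le s\,\|u*(h-h^\circ)\|\qquad\text{for all }h\in\mathcal C .$$
Put $d_1=\|u*\hat h-y^\circ\|$ and $d_0=\|u*h^\circ-y^\circ\|$. Expanding (15) gives
$$d_1^2\le d_0^2+2s(d_1+d_0)+\delta^2/4.$$
This reads $(d_1-d_0-2s)(d_1+d_0)\le\delta^2/4$, so $d_1\le d_0+2s+\delta/2$. Inequality (14) and the bound on $|\mathcal C|$ complete the proof. ∎
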